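# The Exact Price of an Unknown Mixing Time for Zero Violation in Average Reward Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what it costs to respect the constraint of an average reward Constrained Markov Decision Process (CMDP) whose mixing time $\tau$ is unknown. Policies have a general smooth parameterization, the state space is arbitrarily large, and the data form a single trajectory. Suppose the learner must be safe on every instance with mixing time at most $\bar\tau$. Under gradient domination, the best possible regret over $T$ steps on rapidly mixing instances is $\tilde\Theta(\min\{T,\sqrt T+\bar\tau\})$ if the deployed policies must be feasible on average. It is $\tilde\Theta(\min\{T,\sqrt T+\bar\tau^{3/2}\})$ if each of them must be feasible. Hence the optimal rate $\tilde O(1/\sqrt T)$ is compatible with zero violation once $T\ge\tau^2$ and $T\ge\tau^3$, respectively, and neither exponent can be lowered. The term $\bar\tau^{3/2}$ comes from a speed limit on safe policy improvement, which we also prove for arbitrary policy classes.

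## 1 Introduction

Many reinforcement learning systems run continuously and must keep a long-run average, such as power use or congestion, within a limit. The average reward CMDP is the standard model for such systems. When the state space is large, the learner searches over a parameterized family of policies and evaluates them along the one trajectory that it has.

How far such an evaluation can be trusted depends on the mixing time $\tau$, which is rarely known. Xu, Ganesh, Mondal, Bai and Aggarwal [1] proved that a primal-dual natural actor-critic method has optimality gap and violation $\tilde O(T^{-1/2})$ when $\tau$ is given. Without $\tau$, they obtain $\tilde O(T^{-1/2+\epsilon})$ for $T\gtrsim\tau^{2/\epsilon}$. This horizon diverges as the rate approaches the optimum, and they leave its improvement open.

The question matters most when the constraint must hold exactly. A learner can hedge against slow mixing by being more cautious, but it then pays for that caution on rapidly mixing instances too. We find the exact trade-off for both usual meanings of zero violation (Table 1).

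| Result | Optimality gap | Violation | Condition on $\tau$ |
|---|---|---|---|
| Bai et al. [2] | $\tilde O(T^{-1/5})$ | $\tilde O(T^{-1/5})$ | known |
| Xu et al. [1] | $\tilde O(T^{-1/2})$ | $\tilde O(T^{-1/2})$ | known |
| Xu et al. [1] | $\tilde O(T^{-1/2+\epsilon})$ | $\tilde O(T^{-1/2+\epsilon})$ | unknown, $T\gtrsim\tau^{2/\epsilon}$ |
| Ni and Kamgarpour [3] | $\tilde O(T^{-1/6})$ | zero at every iterate | discounted setting |
| **This paper** | $\tilde O(T^{-1/2+\epsilon})$ | zero on average | unknown, $T\ge\tau^{2/(1+2\epsilon)}$ |
| **This paper** | $\tilde O(T^{-1/2+\epsilon})$ | zero at every step | unknown, $T\ge\tau^{3/(1+2\epsilon)}$ |

*Table 1. Guarantees with general parameterization, omitting approximation errors. The assumptions differ between rows; see Section 4. Our rows hold for all $\epsilon\in[0,1/2)$, and both horizon exponents are optimal.*

**Challenges and contributions:** Our first contribution is a speed limit. A change of order $\bar\tau^{-1/2}$ in the action probabilities can overload a hidden queue, and the overload takes about $\bar\tau$ steps to become visible. A learner that never deploys an infeasible policy therefore needs $\Omega(\bar\tau^{3/2})$ steps to move a constant distance, even when no queue is present. We prove this for all learners on a one-parameter family (Theorem 4.7). We then show that every CMDP with a suboptimal starting policy has the same obstruction, once irrelevant labels are attached to its states, for learners that hold each policy for $\bar\tau$ steps (Theorem 4.9).

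Our second contribution is a matching algorithm (Theorem 4.6). The difficulty is to make $\bar\tau$ enter the regret additively. Any bound of the form $\bar\tau^{a}\sqrt T$ with $a>0$ leads back to a horizon $\tau^{\Theta(1/\epsilon)}$.

Two ideas remove this factor. First, the algorithm proposes policies using every dyadic guess of $\tau$, and uses $\bar\tau$ only to certify them. The cost of a certificate adapts to the observed variance. Second, it does not move along the boundary of the feasible set, where certificates are expensive. To get from one nearly optimal policy to the next, it takes a detour through the interior.

## 2 Formulation

A CMDP consists of finite sets $\mathcal S$ and $\mathcal A$, a transition kernel, an initial distribution, a reward $r:\mathcal S\times\mathcal A\to[0,1]$ and a cost $c:\mathcal S\times\mathcal A\to[-1,1]$. The size of $\mathcal S$ appears in none of our upper bounds. Policies $\pi_\theta$ are indexed by a closed convex set $\Theta\subseteq\mathbb R^d$.

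**Assumption 2.1 (Mixing).** Each $\pi_\theta$ has a unique stationary distribution $d^\theta$. There is an integer $\tau\ge1$ such that, for every $\theta$ and starting state, the law of the state after $\tau$ steps is within total variation distance $1/4$ of $d^\theta$. The mixing time is the least such $\tau$.

After $t$ steps the distance is then at most $2^{-\lfloor t/\tau\rfloor}$ [4, Section 4.5]. For $g\in\{r,c\}$, let $J_g(\theta)$ be the stationary mean of $g$. Call $\theta$ *feasible* if $J_c(\theta)\ge0$, and put
$$J^*=\sup\{J_r(\theta):J_c(\theta)\ge0\}.$$

**Assumption 2.2 (Safe start).** The learner is given $\theta_0\in\Theta$ and $\delta\in(0,1]$ with $J_c(\theta_0)\ge\delta$.

At each step $t=1,\dots,T$, the learner sees $s_t$ and chooses $\theta_t\in\Theta$. It draws $a_t\sim\pi_{\theta_t}(\cdot|s_t)$ and observes the reward and the cost. There are no resets. The regret is
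$$\mathrm{Reg}=\sum_{t=1}^T\big(J^*-J_r(\theta_t)\big),$$
so $\mathrm{Reg}/T$ is the average optimality gap of the deployed policies.

**Definition 2.3.** A run is *safe on average* if $\sum_{t=1}^T J_c(\theta_t)\ge0$. It is *safe at every step* if $J_c(\theta_t)\ge0$ for all $t\le T$. We set $q=1$ for the first notion and $q=3/2$ for the second.

## 3 Algorithm

The algorithm takes an integer $\bar\tau\in[1,T]$, the largest mixing time against which it protects. This number can be chosen from $T$ alone. It also takes a failure probability $p\in(0,1)$ and the constants $G,\kappa$ of Section 4. Put
$$\ell=\log(32T^2/p),\qquad H=\bar\tau\lceil2\ell\rceil .$$
The algorithm maintains a feasible *incumbent* $\theta$ and a precision $\eta$.

> **Algorithm 1: Certified Policy Improvement**
>
> Set $\theta\leftarrow\theta_0$ and $\eta\leftarrow\delta$. Repeat the following *round* until $T$ steps have been used.
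>
> 1. Play $\pi_\theta$ for $n=\lceil\eta^{-2}+\bar\tau^q/\eta\rceil$ steps and store the trajectory.
> 2. Call $\mathrm{Test}(\theta,\eta,0)$. Let $\hat r,\hat c$ be its final reward and cost estimates.
> 3. For each window $h=1,2,4,\dots$ with $h\le n$, try (a)–(c), moving to the next $h$ at the first failure.
>    - (a) Compute a proposal $\theta'$ and an interior point $\theta^+$.
>    - (b) If $q=3/2$, walk from $\theta$ through $\theta^+$ to $\theta'$.
>    - (c) Call $\mathrm{Test}(\theta',2\eta,\hat r+3\eta)$. If it passes, set $\theta\leftarrow\theta'$ and end the round.
> 4. If no proposal was accepted, halve $\eta$.

### 3.1 Estimation Procedure

#### 3.1.1 Feasibility Certificate

$\mathrm{Test}(x,z,b)$ checks whether $J_c(x)\ge z$ and $J_r(x)\ge b$. It plays $\pi_x$ in blocks of $2H$ steps and records the average reward and cost over the second half of each block.

After $k\ge2$ blocks, let $\bar Y_r,\bar Y_c$ be the means of these records. Let $\hat\sigma_k$ be the larger of their two sample standard deviations, and define
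$$\sigma_k=\hat\sigma_k+4\sqrt{\ell/k},\qquad w_k=2\sigma_k\sqrt{\ell/k}.$$
The test *fails* if $\bar Y_r+w_k<b$ or $\bar Y_c+w_k<z$. Otherwise it *passes* if $w_k\le z/4$, and continues if not. On passing it returns the radius
$$\varrho=\frac{z}{16G\sqrt H\,(\sigma_k+z)}.\tag{1}$$

When $q=1$, the tested policy may be infeasible, so every block is paid for in advance. Put $\chi_1=\chi_2=1$ and $\chi_k=2w_{k-1}$ for $k\ge3$. Before block $k$, the learner plays $\pi_{\theta_0}$ until the number of such extra steps in this test is at least $(2H/\delta)\sum_{j\le k}\chi_j$.

#### 3.1.2 Gradient Estimator

Cut the stored trajectory into $\lfloor n/h\rfloor$ pieces of length $h$. For a piece $(s_1,a_1,\dots,s_h,a_h)$, put
$$W(x)=\prod_{i=1}^h\frac{\pi_x(a_i|s_i)}{\pi_\theta(a_i|s_i)}.$$
Let $\hat\nabla_g(x)$ be the average of $g(s_h,a_h)\nabla W(x)$ over the pieces. With the window $h$ we associate a smoothness constant, a radius and an error level:
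$$L=2G^2h,\qquad R=\frac{\delta}{8\kappa L},\qquad \xi=\eta\Big(\frac1R+25Gh^{3/2}\sqrt{d\ell}\Big).\tag{2}$$

### 3.2 Policy Updates

Write $\mathcal V(x)=\{v:\|v\|\le1,\ x+v\in\Theta\}$.

**Proposal.** This step uses no new samples. Let $I=\lceil LR/\xi\rceil$ and $\alpha=R/I$. Start from $x_0=\theta$ and $y_0=\max\{\eta,\hat c-\eta/4\}$. For $i=0,\dots,I-1$, compute
$$\begin{aligned}
v_i&\in\arg\max\big\{\langle\hat\nabla_r(x_i),v\rangle:\ v\in\mathcal V(x_i),\ y_i+\kappa\langle\hat\nabla_c(x_i),v\rangle\ge6\kappa\xi\big\},\\
x_{i+1}&=x_i+\alpha v_i,\qquad y_{i+1}=y_i+\alpha\langle\hat\nabla_c(x_i),v_i\rangle-3\alpha\xi .
\end{aligned}\tag{3}$$
Step (a) fails if one of these programs is infeasible. Otherwise set $\theta'=x_I$ and $\theta^+=\theta+Rv^+$, where
$$v^+\in\arg\max\big\{\langle\hat\nabla_c(\theta),v\rangle:\ v\in\mathcal V(\theta),\ \kappa\langle\hat\nabla_r(\theta),v\rangle\ge-3\big\}.\tag{4}$$

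**Walk.** Let $\gamma:[0,4R]\to\Theta$ be the piecewise linear path with $\gamma(0)=\theta$, $\gamma(2R)=\theta^+$ and $\gamma(4R)=\theta'$. It is $1$-Lipschitz. The margin required along it is
$$z(u)=\eta+\frac{\delta}{4\kappa}\min\{u,4R-u\}.$$
Start at $u=0$. While $u<4R$, call $\mathrm{Test}\big(\gamma(u),\,z(u),\,\hat r-\eta-8z(u)/\delta\big)$ and increase $u$ by the returned radius. The walk fails if one of these tests fails.

## 4 Global Convergence Analysis

**Assumption 4.1 (Score function).** The probabilities $\pi_\theta(a|s)$ are positive and differentiable in $\theta$. For some $G\ge1$, the score $\nabla\log\pi_\theta(a|s)$ has norm at most $G$ and is $G^2$-Lipschitz on $\Theta$.

**Assumption 4.2 (Gradient domination).** There are $\kappa\ge1$ and $\epsilon_0\ge0$ such that every feasible $\theta$ has directions $v^*,v^0\in\mathcal V(\theta)$ with
$$\begin{aligned}
\kappa\langle\nabla J_r(\theta),v^*\rangle&\ge J^*-J_r(\theta)-\epsilon_0,&\quad \kappa\langle\nabla J_c(\theta),v^*\rangle&\ge-J_c(\theta)-\epsilon_0,\\
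\kappa\langle\nabla J_r(\theta),v^0\rangle&\ge-2,& \kappa\langle\nabla J_c(\theta),v^0\rangle&\ge\delta-J_c(\theta).
\end{aligned}$$

**Comments on Assumptions 4.1–4.2:** Assumption 4.1 is the one in [1]. For $\Theta=\mathbb R^d$, the first line of Assumption 4.2 follows from the Fisher non-degeneracy and compatible approximation assumptions of [1], with $\epsilon_0=\sqrt{\epsilon_{\rm bias}}$. To see this, take $\kappa v^*=F(\theta)^{-1}\mathbb E_{\nu^{\pi^*}}[\nabla\log\pi_\theta]$, where $F$ is the Fisher matrix and $\nu^{\pi^*}$ the optimal occupancy measure, and apply the performance difference lemma.

The second line is the analogous condition for the comparator $\theta_0$. It is a constraint qualification of the kind used in safe optimization [3, 5]. This line and the knowledge of $\theta_0$ are additional to [1]. We need no critic assumptions.

Gradient domination on all of $\mathbb R^d$ forces every policy to be nearly optimal [6]. Assumption 4.2 does not have this defect, because it concerns only feasible points of $\Theta$. It holds with $\epsilon_0=0$ for concave problems on a compact $\Theta$, and for all the instances in Theorem 4.7.

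From now on, $\lesssim$ and $\tilde O$ hide factors polynomial in $G,\kappa,1/\delta$ and $\ell$. The next three lemmas assume $\tau\le\bar\tau$. They hold on one event $\mathcal E$ of probability at least $1-p$, defined in Appendix B. Only Lemma 4.5 uses Assumption 4.2. Put
$$D(z)=\tau/z+\bar\tau .$$

**Lemma 4.3 (Certificates).** Every call $\mathrm{Test}(x,z,b)$ has the following properties.

(a) If $J_c(x)\ge z$ and $J_r(x)\ge b$, it does not fail.

(b) If it passes, its estimates are accurate to $z/4$, and $J_c(x)\ge z/2$ and $J_r(x)\ge b-z/2$. Every point of $\Theta$ within distance $\varrho$ of $x$ is feasible, and $1/\varrho\lesssim\sqrt{D(z)/z}$.

(c) Its blocks take $m\lesssim D(z)/z$ steps, and $m\,[b-J_r(x)]_+\lesssim D(z)$. Its advance payments take $\lesssim D(z)$ steps.

The next lemma is where the detour makes the dependence on $\bar\tau$ additive. Let $\Delta=J^*-J_r(\theta)$ be the incumbent's gap, and put
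$$\Phi(\eta)=\tau^{3/2}/\eta+\bar\tau^q .$$

**Lemma 4.4 (Cost of a round).** A round lasts $t\lesssim\Phi(\eta)/\eta$ steps. The sum of $[J^*-J_r]_+$ over these steps is at most $t\Delta+\tilde O(\Phi(\eta))$. The last term is absent if $t\le n$.

**Lemma 4.5 (Progress).** There is $N\lesssim\sqrt d\,\tau^{3/2}$ such that every completed round with $\Delta\ge5\epsilon_0/\delta+N\eta$ accepts a proposal.

**Theorem 4.6 (Upper bound).** Let Assumptions 2.1, 2.2 and 4.1 hold, with $\tau\le\bar\tau$. With probability at least $1-p$, Algorithm 1 satisfies both of the following.

(i) For $q=1$, $\sum_{i\le t}J_c(\theta_i)\ge0$ for all $t\le T$. For $q=3/2$, the run is safe at every step.

(ii) If Assumption 4.2 also holds, then
$$\sum_{t=1}^T\big[J^*-J_r(\theta_t)\big]_+\le\frac{20\epsilon_0}{\delta}\,T+\tilde O\Big(d\tau^3\big(\sqrt T+\bar\tau^{\,q}\big)\Big).$$
The final incumbent is feasible, and its gap is at most this bound divided by $T$.

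The proof is unchanged if $J^*$ denotes the optimum over all policies, as in [1]. The computation is polynomial, given a solver for the convex programs (3) and (4).

For the lower bound, take $\mathcal A=\{0,1\}$, $\Theta=[1/4,3/4]$, $\pi_\theta(1|s)=\theta$ and $\theta_0=1/4$. Let $\mathcal C(\bar\tau)$ consist of the CMDPs that satisfy all four assumptions for this class, with $G=4$, $\delta=1/16$, $\kappa=1$, $\epsilon_0=0$ and $\tau\le\bar\tau$. The constants $c_0,C>0$ below are absolute.

**Theorem 4.7 (Lower bound).** Suppose a learner is safe, in the sense indexed by $q$, with probability at least $15/16$ on each instance of $\mathcal C(\bar\tau)$. Then on some instance of $\mathcal C(1)$, with probability at least $1/2$,
$$\mathrm{Reg}\ge c_0\min\{T,\ \sqrt T+\bar\tau^{\,q}\}.$$

In particular, a learner that is safe for all mixing times has linear worst-case regret even when $\tau=1$. The two theorems together determine the horizon requirement.

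**Corollary 4.8 (Exact horizon exponents).** Let $\epsilon\in[0,1/2)$, $\epsilon_0=0$ and $a^*=2q/(1+2\epsilon)$. With $\bar\tau=\lfloor T^{1/a^*}\rfloor$, Algorithm 1 uses no information about $\tau$. Whenever $T\ge\tau^{a^*}$, with probability at least $1-p$ it is safe and has
$$\mathrm{Reg}/T\lesssim d\tau^3\,T^{-1/2+\epsilon}.$$
Conversely, let $0<a<a^*$. A learner that is safe with probability at least $15/16$ whenever $T\ge\tau^a$ cannot achieve $\mathrm{Reg}/T=\tilde O(T^{-1/2+\epsilon})$ with probability above $1/2$ on all of $\mathcal C(1)$.

The speed limit is not special to one family. Given a CMDP $\mathcal M$, let $\mathcal M^{(M)}$ be obtained by attaching to the state a label drawn uniformly from $\{1,\dots,M\}$ afresh at every step. The dynamics, rewards, costs and policies all ignore the label.

**Theorem 4.9 (Speed limit on every instance).** Let $\mathcal M$ and its policy class satisfy Assumptions 2.1 and 2.2, with $\Gamma=J^*-J_r(\theta_0)>0$. Put $\Lambda=\log(32T^2/\delta)$ and let $\bar\tau\ge C\tau\Lambda/\Gamma^2$. There is an integer $M$ for which the following holds. Suppose a learner

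- holds each policy for at least $\bar\tau$ steps before switching, and
- is safe at every step, with probability at least $15/16$, on each CMDP that has the state space and policy class of $\mathcal M^{(M)}$, mixing time at most $\bar\tau$, and $J_c(\theta_0)\ge\delta/2$.

Then on $\mathcal M^{(M)}$, with probability at least $1/2$,
$$\mathrm{Reg}\ge c_0\,\Gamma\min\Big\{T,\ \frac{\Gamma\,\bar\tau^{3/2}}{\sqrt{\tau\Lambda}}\Big\}.$$

Algorithm 1, run with $q=3/2$ and margin $\delta/2$, meets both conditions. The theorem applies even to a learner designed with full knowledge of $\mathcal M$, since that learner must still rule out the slowly mixing alternatives.

## 5 Conclusion

Protection against mixing times up to $\bar\tau$ adds regret of order $\bar\tau$ for feasibility on average, and of order $\bar\tau^{3/2}$ for feasibility at every step. These costs fix the horizon from which zero violation is compatible with a given convergence rate. Our bounds are tight in $T$ and $\bar\tau$ up to logarithms. We do not claim that the factor $d\tau^3$, or the dependence on $G,\kappa,\delta$, is optimal. The lower bounds concern safety with high probability, and do not cover a constraint that only has to hold in expectation over runs.

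## References

[1] Y. Xu, S. Ganesh, W. U. Mondal, Q. Bai, V. Aggarwal. Global convergence for average reward constrained MDPs with primal-dual actor critic algorithm. NeurIPS, 2025.

[2] Q. Bai, W. U. Mondal, V. Aggarwal. Learning general parameterized policies for infinite horizon average reward constrained MDPs via primal-dual policy gradient algorithm. NeurIPS, 2024.

[3] T. Ni, M. Kamgarpour. A safe exploration approach to constrained Markov decision processes. AISTATS, 2025.

[4] D. Levin, Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.

[5] I. Usmanova, Y. As, M. Kamgarpour, A. Krause. Log barriers for safe black-box optimization with application to safe reinforcement learning. JMLR, 2024.

[6] Beyond uniform Fisher non-degeneracy: exploratory compatible regression for policy optimization. arXiv:2612.38297, 2026.

[7] L. Chen, R. Jain, H. Luo. Learning infinite-horizon average-reward Markov decision processes with constraints. ICML, 2022.

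[8] M. Agarwal, Q. Bai, V. Aggarwal. Concave utility reinforcement learning with zero-constraint violations. TMLR, 2022.

[9] K. Yu, S. Bae, D. Lee. Learning infinite-horizon average-reward CMDPs via state augmentation. arXiv:2609.39093, 2026.

[10] A. Naskar, V. Aggarwal. Hierarchical multilevel Monte Carlo for order-optimal neural actor-critic in average-reward CMDPs. arXiv:2607.28390, 2026.

[11] R. Dorfman, K. Y. Levy. Adapting to mixing time in stochastic optimization with Markovian data. ICML, 2022.

[12] G. Zamir, M. Zurek, Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

[13] C. Cousins, S. Haddadan, E. Upfal. Making mean-estimation more efficient using an MCMC trace variance approach: DynaMITE. arXiv preprint, 2020.

[14] T. Liu, R. Zhou, D. Kalathil, P. R. Kumar, C. Tian. Learning policies with zero or bounded constraint violation for constrained MDPs. NeurIPS, 2021.

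[15] J. Achiam, D. Held, A. Tamar, P. Abbeel. Constrained policy optimization. ICML, 2017.

[16] Y. Sui, A. Gotovos, J. Burdick, A. Krause. Safe exploration for optimization with Gaussian processes. ICML, 2015.

[17] P. Thomas, G. Theocharous, M. Ghavamzadeh. High confidence policy improvement. ICML, 2015.

[18] A. M. Metelli, M. Papini, F. Faccio, M. Restelli. Policy optimization via importance sampling. NeurIPS, 2018.

[19] Y. Wu, R. Shariff, T. Lattimore, C. Szepesvári. Conservative bandits. ICML, 2016.

[20] A. Sekhari, C. Dann, M. Mohri, Y. Mansour, K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. NeurIPS, 2021.

[21] R. R. Bahadur, L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. Ann. Math. Statist., 1956.

[22] A. Maurer, M. Pontil. Empirical Bernstein bounds and sample variance penalization. COLT, 2009.

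[23] R. Sutton, D. McAllester, S. Singh, Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. NeurIPS, 1999.

## Appendix A. Related Works

Tabular average reward CMDPs admit $\sqrt T$ regret [7, 8, 9], and zero violation can be obtained by tightening the constraint [8]. General parameterization is treated in [1, 2] and, with a neural critic, in [10]. Multilevel Monte Carlo adapts to the mixing time in stochastic optimization [11] and underlies [1, 10]. In unconstrained tabular problems, prior knowledge of the bias span affects the burn-in cost [12]. We know of no earlier lower bound on what an unknown mixing time costs for feasibility.

Several of our tools come from earlier work.

- Cousins, Haddadan and Upfal [13] use the variance of block averages to move a loose mixing bound into a lower-order term. Our confidence intervals follow this idea.
- Feasibility of every deployed policy is studied in [3, 14]. Small trusted updates and the expansion of a certified region appear in [15, 16].
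- Importance-weighted proposals and safety tests appear in [17, 18]. Paying for exploration with a safe baseline is the idea of conservative bandits [19].
- Random relabeling is a standard device in lower bounds with rich observations [20]. The rare-event argument for the term $\bar\tau$ is in the spirit of [21].

To our knowledge, the $\bar\tau^{3/2}$ speed limit and the detour analysis that matches it are new.

## Appendix B. Preliminary Results for Global Convergence Analysis

Throughout the appendices, $C$ denotes an absolute constant that may change between occurrences. Every round starts with at least $\eta^{-2}$ steps. Tests and proposals therefore occur only when $\eta\ge T^{-1/2}$, and every test has $T^{-1/2}\le z\le2$.

**Lemma B.1.** Let $\tau\le\bar\tau$. For a test at $x$, let $\sigma$ be the larger standard deviation of the stationary $H$-step averages of $r$ and $c$. Then $\sigma^2\le C\tau/H$. With probability at least $1-p/2$, in every test and for every $k\ge2$,
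$$|\bar Y_g-J_g(x)|\le w_k,\qquad \sigma\le\sigma_k\le\sigma+8\sqrt{\ell/k}.\tag{5}$$

*Proof.* The stationary covariance at lag $j\ge1$ is at most $4\cdot2^{-\lfloor(j-1)/\tau\rfloor}$ in absolute value. Summing gives the bound on $\sigma^2$.

Condition on the history at the start of a test, and imagine continuing the test for $T$ blocks. Given the past, the law of each record is within total variation $2^{-\lfloor H/\tau\rfloor}\le e^{-\ell}$ of its stationary law. The records can thus be coupled to independent stationary copies, except with probability $Te^{-\ell}$.

For $k$ i.i.d. variables in $[0,1]$, the sample and true standard deviations differ by at most $\sqrt{2\ell/(k-1)}$, except with probability $2e^{-\ell}$ [22, Theorem 10]. For variables in $[-1,1]$, the difference is therefore at most $4\sqrt{\ell/k}$. This gives the second part of (5).

Bernstein's inequality then gives, except with probability $2e^{-\ell}$,
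$$|\bar Y_g-J_g(x)|\le\sigma\sqrt{2\ell/k}+\frac{4\ell}{3k}\le w_k.$$
Take a union bound over two signals, $T$ values of $k$ and at most $T$ tests. The total failure probability is at most $9T^2e^{-\ell}\le p/2$. ∎

**Lemma B.2.** Let $f(x)=\mathbb E_x[g(s_h,a_h)\mid s_1=s]$. Then $\nabla f$ is $2G^2h$-Lipschitz, and
$$\|\nabla f(x)-\nabla J_g(x)\|\le16G(h+\tau)2^{-h/\tau}.$$

*Proof.* Let $\psi_i=\nabla\log\pi_x(a_i|s_i)$ and $\Psi=\sum_{i\le h}\psi_i$, so that $\nabla f=\mathbb E_x[\Psi g(s_h,a_h)]$. Along a segment with unit direction $v$, its derivative is almost everywhere
$$\mathbb E_x\big[(\Psi\langle\Psi,v\rangle+\partial_v\Psi)\,g(s_h,a_h)\big].$$
The $\psi_i$ are martingale differences, so $\mathbb E_x\|\Psi\|^2\le G^2h$. Also $\|\partial_v\Psi\|\le G^2h$. This proves the first claim.

Put $\phi_j(s)=\mathbb E_x[\psi_1g(s_{j+1},a_{j+1})\mid s_1=s]$. Since $\psi_1$ is centered, mixing gives $\|\phi_j(s)\|\le4G\,2^{-j/\tau}$. By the formula above and the policy gradient theorem [23],
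$$\nabla f=\sum_{j<h}\mathbb E_x\phi_j(s_{h-j}),\qquad \nabla J_g=\sum_{j\ge0}\mathbb E_{s\sim d^x}\phi_j(s).$$
The law of $s_{h-j}$ is within $2\cdot2^{-(h-j)/\tau}$ of $d^x$. Each of the first $h$ terms thus differs by at most $16G\,2^{-h/\tau}$. The remaining terms sum to at most $8G\tau\,2^{-h/\tau}$ in norm. ∎

Let $h^*\lesssim\tau$ be the least power of two for which the bound in Lemma B.2 is at most $1/(2T)$.

**Lemma B.3.** With probability at least $1-p/2$, the following holds in every round that completes step 1 and has $n\ge h^*$. With window $h^*$, for both signals and all $x,x'\in\Theta$ within distance $R$ of the incumbent,
$$\|\hat\nabla_g(x)-\nabla J_g(x)\|\le\xi,\qquad \|\nabla J_g(x)-\nabla J_g(x')\|\le L\|x-x'\|+\xi.\tag{6}$$

*Proof.* The second inequality follows from Lemma B.2, since $1/T\le\xi$.

For the first, write $h=h^*$. On the ball, $W\le e^{GhR}\le2$. Hence $g\nabla W$ has norm at most $2Gh$ and is $4G^2h^2$-Lipschitz. Given the history up to the first state of a piece, its mean is $\nabla f(x)$, which is within $1/(2T)$ of $\nabla J_g(x)$. Subtracting this mean at most doubles the norm and Lipschitz bounds.

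Take an $R/T$-net of the ball and a $1/2$-net of unit directions. There are at most $(15T)^d\le e^{d\ell}$ pairs. The number of pieces is $k\ge1/(2h\eta^2)$. Apply Azuma's inequality to each pair with failure probability $e^{-2d\ell}$. At every net point, the centered average then has norm at most
$$8Gh\sqrt{4d\ell/k}\le23Gh^{3/2}\sqrt{d\ell}\,\eta .$$
Passing from the net to the ball adds at most $8G^2h^2R/T\le h\eta$. With the bias, the total is at most $\xi$. Over both signals and at most $T$ rounds, the failure probability is at most $2Te^{-\ell}\le p/2$. ∎

We let $\mathcal E$ be the intersection of the events in Lemmas B.1 and B.3.

## Appendix C. Proof of Lemma 4.3

Part (a) and the first sentence of (b) follow directly from (5) and the stopping rule.

**Feasible neighborhood.** Let $x'\in\Theta$ satisfy $\|x'-x\|\le\varrho$. Start a block from $d^x$, and let $Y$ be the average cost over its second half. Let $Z$ be the likelihood ratio of the block under $x'$ relative to $x$.

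Each of the $2H$ factors of $Z$ has conditional mean one and lies in $[e^{-G\varrho},e^{G\varrho}]$. Its conditional second moment is therefore at most $1+4G^2\varrho^2$. Since $8HG^2\varrho^2\le1$,
$$\mathbb E_x(Z-1)^2\le e^{8HG^2\varrho^2}-1\le16HG^2\varrho^2.$$
By Cauchy–Schwarz, (5) and (1),
$$|\mathbb E_{x'}Y-J_c(x)|=\big|\mathbb E_x[(Z-1)(Y-J_c(x))]\big|\le4G\sqrt H\,\varrho\,\sigma_k\le z/4.$$
Mixing under $x'$ gives $|\mathbb E_{x'}Y-J_c(x')|\le2e^{-\ell}\le z/4$. Since $J_c(x)\ge z/2$, the point $x'$ is feasible.

**Size of the radius.** On passing, $8\ell/k\le w_k\le z/4$. So (5) gives $\sigma_k+z\le C(\sqrt{\tau/H}+\sqrt z)$, and
$$1/\varrho\le CG\,\frac{\sqrt\tau+\sqrt{Hz}}{z}\lesssim\sqrt{D(z)/z}.$$

**Part (c).** By (5),
$$w_j\le C\Big(\sqrt{\frac{\tau\ell}{Hj}}+\frac{\ell}{j}\Big).\tag{7}$$
Let $k$ be the last block that the test begins. The claims are immediate if $k\le2$, since $b\le4$.

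Otherwise $w_{k-1}>z/4$, and (7) yields $m\le2Hk\lesssim\tau/z^2+\bar\tau/z$. The test did not fail after block $k-1$, so $b-J_r(x)\le2w_{k-1}$. By (7), both $Hkw_{k-1}$ and $H\sum_{j\le k}\chi_j$ are
$$\lesssim\sqrt{\tau Hk}+\bar\tau\lesssim\sqrt{\tau D(z)/z}+\bar\tau\lesssim D(z).$$
These two quantities control the reward deficit and the advance payments, respectively. ∎

## Appendix D. Proof of Lemma 4.4

We first note that
$$J_c(\theta)\ge\eta\ \text{ for every incumbent, and each acceptance raises } J_r \text{ by at least }\eta.\tag{8}$$
The first statement holds initially and survives halving $\eta$. Given it, step 2 cannot fail, so $\hat r$ and $\hat c$ are accurate to $\eta/4$. By Lemma 4.3(b), an accepted proposal has $J_c(\theta')\ge\eta$ and $J_r(\theta')\ge\hat r+2\eta\ge J_r(\theta)+\eta$. This proves (8) by induction. In particular, $\Delta\ge0$.

Steps at the incumbent cost $\Delta$ each. Every test in step 3 has $z\ge\eta$ and $J^*-b\le\Delta+10z/\delta$. By Lemma 4.3(c), any test, including its payments, lasts $\lesssim D(z)/\eta$ steps. It costs at most $\Delta$ per step plus $\tilde O(D(z))$.

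It remains to show that $\sum D(z)\lesssim\Phi(\eta)$, where the sum is over the tests of the round. There are at most $1+\log_2T$ windows. The tests outside the walks therefore contribute $\lesssim\tau/\eta+\bar\tau$. This settles $q=1$.

For a walk, group its tests by the band $z(u)\in[a,2a)$, where $a\in\{\eta,2\eta,4\eta,\dots\}$ and $a\le2$. A band consists of at most two intervals of $u$, each of length at most $4\kappa a/\delta$. By Lemma 4.3(b), each passed test in the band advances $u$ by $\gtrsim\sqrt{a/D(a)}$. Since $aD(a)\ge1$, the band contains $\lesssim\sqrt{aD(a)}$ tests. The walk thus contributes
$$\sum_a\sqrt a\,D(a)^{3/2}\lesssim\sum_a\Big(\frac{\tau^{3/2}}{a}+\sqrt a\,\bar\tau^{3/2}\Big)\lesssim\frac{\tau^{3/2}}\eta+\bar\tau^{3/2}.$$
This holds for every window, whether or not its gradient estimates are accurate. ∎

## Appendix E. Proof of Lemma 4.5

Take the quantities in (2) at $h=h^*$. Put
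$$\lambda=\frac{\epsilon_0+8\kappa\xi}{\delta},\qquad N=\frac{40\kappa\xi}{\delta\eta}\lesssim\sqrt d\,\tau^{3/2}.$$
The hypothesis says that $\Delta\ge5\lambda$. As $\Delta\le1$, we get $\lambda\le1/5$ and $\kappa\xi\le\delta/40$. From (2), we also have $R\le1/16$ and $\eta\le R\xi$.

Moreover $\eta h^*\le\xi<1$, so $h^*\le n$. The window $h^*$ is therefore tried unless an earlier proposal is accepted. We show that it succeeds.

**The proposal.** By (6) and $L\alpha\le\xi$, each step of (3) satisfies
$$\big|J_g(x_{i+1})-J_g(x_i)-\alpha\langle\hat\nabla_g(x_i),v_i\rangle\big|\le3\alpha\xi.\tag{9}$$
Consequently,
$$y_i\le J_c(x_i)\le y_i+\eta+6R\xi\le y_i+\xi.$$
The constraint in (3), together with $\eta\le\kappa\xi$, gives
$$y_{i+1}-\eta\ge(1-\alpha/\kappa)(y_i-\eta)+2\alpha\xi.\tag{10}$$
Hence $y_i\ge\eta$, and every $x_i$ that is reached is feasible.

Apply Assumption 4.2 at $x_i$, and put $v=(1-\lambda)v^*+\lambda v^0\in\mathcal V(x_i)$. Then
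$$y_i+\kappa\langle\hat\nabla_c(x_i),v\rangle\ge\lambda\delta-\epsilon_0-2\kappa\xi=6\kappa\xi.$$
So the next program is feasible, and step (a) does not fail.

Write $\Delta_i=J^*-J_r(x_i)$. The same $v$ satisfies $\kappa\langle\nabla J_r(x_i),v\rangle\ge\Delta_i-\epsilon_0-3\lambda$. The optimality of $v_i$, (6) and (9) then give
$$\Delta_i-\Delta_{i+1}\ge\frac\alpha\kappa\big(\Delta_i-\epsilon_0-3\lambda-4\kappa\xi\big)\ge\frac\alpha\kappa(\Delta_i-4\lambda).\tag{11}$$
Unroll (10) and (11), using $1-(1-\alpha/\kappa)^I\ge R/(2\kappa)$. We obtain
$$J_c(\theta')\ge\eta+R\xi\ge2\eta,\qquad J_r(\theta')-J_r(\theta)\ge\frac{R\lambda}{2\kappa}\ge4\eta.\tag{12}$$
By Lemma 4.3(a), step (c) does not fail.

**The interior point.** The direction $v^0$ at $\theta$ is admissible in (4). By (6), (8) and $\kappa LR=\delta/8$,
$$J_c(\theta^+)\ge J_c(\theta)+\frac R\kappa\Big(\delta-J_c(\theta)-3\kappa\xi-\frac\delta{16}\Big)\ge\eta+0.8\,\frac{R\delta}\kappa,$$
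$$J_r(\theta^+)\ge J_r(\theta)-\frac R\kappa\Big(3+2\kappa\xi+\frac\delta{16}\Big)\ge J_r(\theta)-3.2\,\frac R\kappa.$$

**The walk.** Let $x\in\{\theta,\theta'\}$ and $\varphi(t)=J_g((1-t)x+t\theta^+)$. The difference $\varphi(t)-(1-t)\varphi(0)-t\varphi(1)$ equals $t(1-t)$ times the difference between the means of $\varphi'$ on $[0,t]$ and on $[t,1]$. Since $\|\theta^+-x\|\le2R$, (6) bounds its absolute value by
$$t\,(2LR^2+2R\xi)\le0.3\,tR\delta/\kappa.$$
Take $t=\min\{u,4R-u\}/(2R)$. Using (8), (12) and the bounds at $\theta^+$, we conclude that
$$J_c(\gamma(u))\ge\eta+\frac{tR\delta}{2\kappa}=z(u),\qquad J_r(\gamma(u))\ge J_r(\theta)-\frac{4tR}\kappa\ge\hat r-\eta-\frac{8z(u)}\delta.$$
By Lemma 4.3(a), no test of the walk fails. ∎

## Appendix F. Proof of Main Theorems

### F.1 Proof of Theorem 4.6

We work on $\mathcal E$.

**Constraint violation.** Incumbents are feasible by (8). For $q=3/2$, each walk starts at the incumbent. Every later point played, including $\theta'$, lies within the radius returned by the preceding test. It is feasible by Lemma 4.3(b).

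For $q=1$, block $k\ge3$ of a test is played only if the test survived block $k-1$. Thus $J_c(x)\ge-\chi_k$, which also holds trivially for $k\le2$. The advance payments contribute at least $2H\sum_{j\le k}\chi_j$ before block $k$ begins. Every partial sum of $J_c(\theta_t)$ is therefore nonnegative.

**Objective.** We have $\Phi(\eta)\le\tau^{3/2}\eta n$. So we can enlarge $N$, keeping $N\lesssim\sqrt d\,\tau^{3/2}$, until $N\delta\ge1$ and the cost in Lemma 4.4 is at most $t(\Delta+N\eta)$. Put
$$\bar\epsilon=5\epsilon_0/\delta,\qquad \eta_*=\bar\epsilon/N+\tau^{3/2}/\sqrt T.$$
The precision is halved only after a round without an acceptance, and $\Delta$ never increases. Lemma 4.5 thus gives $\Delta\le\bar\epsilon+2N\eta$ in every round. At the initial precision, this follows from $N\delta\ge1$.

The rounds with $\eta\le\eta_*$ cost in total at most
$$T(\bar\epsilon+3N\eta_*)=4\bar\epsilon T+3N\tau^{3/2}\sqrt T.$$

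At a precision $\eta>\eta_*$ we have $\Delta\le3N\eta$. By (8), there are at most $3N+1$ rounds at that precision. Each costs $\lesssim N\Phi(\eta)$ by Lemma 4.4. Summing over the $O(\log T)$ such precisions gives
$$\tilde O\big(N^2(\tau^{3/2}/\eta_*+\bar\tau^q)\big)\le\tilde O\big(d\tau^3(\sqrt T+\bar\tau^q)\big).$$

The two contributions prove the stated bound. They also bound $\sum_{\rm rounds}t\Delta$, which is at least $T$ times the final incumbent's gap. ∎

### F.2 Proof of Theorem 4.7

We use the following lemma to hide part of the state.

**Lemma F.1.** Let $X_t$ be a component of the state, with values in a finite set $\mathcal X$. Let $i_t$ be independent and uniform on $\{1,\dots,32T^2\}$. Show the learner $\Pi(X_t,i_t)$ in place of $X_t$, where $\Pi$ is a uniformly random bijection onto a set of $32T^2|\mathcal X|$ labels. Except with probability $1/16$, the interaction can be coupled with one in which each label is uniform and independent of the past.

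*Proof.* Condition on the past and on $X_t$. The index $i_t$ is new except with probability at most $1/(32T)$. In that case the label is uniform over the unused labels, because the past involves $\Pi$ only through the values already revealed. This law is within $1/(32T)$ of uniform. Sum these errors over $T$ steps. ∎

For each fixed $\Pi$, the relabeled process is an ordinary, fully observed CMDP.

In all the instances of this proof, some states are *bad*, and
$$r(s,a)=a,\qquad c(s,a)=\tfrac14-\tfrac a2-\tfrac12\mathbf 1\{s\text{ is bad}\}.$$
If $\beta(\theta)$ is the stationary mass of the bad states, then
$$J_r(\theta)=\theta,\qquad J_c(\theta)=\tfrac12\big(\tfrac12-\theta-\beta(\theta)\big).$$

Suppose that $\beta$ is nondecreasing, is convex wherever $\beta\le1/4$, and has $\beta(1/4)\le1/8$. Then $J_c(\theta_0)\ge1/16$, and the feasible set is an interval $[\theta_0,\theta^*]$ on which $J_c$ is concave. Assumption 4.2 holds with $\kappa=1$ and $\epsilon_0=0$, by taking $v^*=\theta^*-\theta$ and $v^0=\theta_0-\theta$. Every instance below has these properties.

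Safety at every step implies safety on average. It suffices to prove the three terms separately.

**The term $\sqrt T$.** Take two states, drawn independently at each step. The bad state has probability $\beta_0=1/16$ or $\beta_1=\beta_0+1/(16\sqrt T)$. The KL divergence between the two interactions is at most $1/15$, so their total variation distance is below $1/5$.

Safety under $\beta_1$ means $\sum_t(\tfrac12-\theta_t)\ge T\beta_1$. This event has probability above $1/2$ under $\beta_0$, where it gives $\mathrm{Reg}\ge\sqrt T/16$. This also proves the theorem whenever $\bar\tau$ is below an absolute constant.

**The term $\bar\tau$.** Take two states and start in the good one. In the null instance, every transition leads to the good state, so $\tau=1$ and $J^*=1/2$.

In the alternative, the state is redrawn with probability $2/\bar\tau$ at each step and otherwise stays put. A redrawn state is bad with probability $\beta=\frac18\min\{1,\bar\tau/T\}$. The mixing time is at most $\bar\tau$. The bad state appears within $T$ steps with probability at most $1/4$.

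Safety on the alternative therefore implies that, on the null, with probability at least $11/16$,
$$\mathrm{Reg}=\sum_t(\tfrac12-\theta_t)\ge T\beta=\tfrac18\min\{T,\bar\tau\}.$$

**The term $\bar\tau^{3/2}$.** Let $K=\lfloor\sqrt{\bar\tau/32}\rfloor$. We may assume $K\ge33$. For $\mu\in[1/3,5/12]$, consider a queue $X_t\in\{0,\dots,2K-1\}$ with $X_1=0$. It moves up with probability $(1+a_t)/4$ and down with probability $(1+\mu)/4$, and otherwise stays. Moves out of the range are suppressed. A state is bad when $X_t\ge K$.

Detailed balance gives
$$\beta(\theta)=\frac{(1+\theta)^K}{(1+\theta)^K+(1+\mu)^K},\qquad \beta''=\frac{K\beta(1-\beta)\big(K(1-2\beta)-1\big)}{(1+\theta)^2}.$$
So $\beta$ has the required shape, and $\beta(1/4)\le(15/16)^K\le1/8$. Every $\theta\ge\mu$ is infeasible.

To bound the mixing time, drive copies of the queue from all starting points with the same increments. They have merged once the sum of the increments reaches $\pm2K$. By the gambler's ruin formula, this takes at most $4K^2$ nonzero increments in expectation, hence at most $8K^2$ steps in expectation. Markov's inequality gives a mixing time of at most $32K^2\le\bar\tau$.

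Hide the queue as in Lemma F.1. Every choice of $\mu$ and $\Pi$ gives an instance of $\mathcal C(\bar\tau)$. The null instance has independent uniform labels and no bad states, so again $\tau=1$ and $J^*=1/2$.

Run the learner on the null. Draw $\mu$ uniformly from $[1/3,5/12]$, independently of the learner, and feed the learner's actions to an unobserved queue with this parameter. Define
$$t_\mu=\min\{t:\theta_t\ge\mu\},\qquad t_K=\min\{t:X_t=K\}.$$
Before $t_K$, the rewards and costs agree with those of the queue instance. Safety and Lemma F.1 therefore give
$$\Pr(t_\mu\le T,\ t_\mu<t_K)\le1/8.\tag{13}$$

For $t<\min\{t_\mu,t_K\}$, put $g_t=\mu-\theta_t>0$. Expanding $(X_t\pm1)^4$ bounds the conditional drift of $X_t^4$ by
$$1+6X_t^2-g_tX_t^3\le1+\min\{6K^2,\ 32/g_t^2\}.$$
On the null, $\theta_t$ is independent of $\mu$. Each step of the stopped process thus has expected drift at most
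$$1+12\int_0^\infty\min\{6K^2,32/g^2\}\,dg\le334K.$$

Let $t_0=\min\{T,\lfloor K^3/2700\rfloor\}$. Summing the drift up to $\min\{t_\mu,t_K,t_0\}$ gives
$$\Pr\big(t_K\le\min\{t_\mu,t_0\}\big)\le\frac{334Kt_0}{K^4}\le\frac18.$$
With (13), this yields $\Pr(t_\mu\le t_0)\le1/4$.

Hence, with probability at least $11/16$, the run on the null is safe at every step and has $\theta_t<5/12$ for all $t\le t_0$. On this event every term of the regret is nonnegative, and $\mathrm{Reg}\ge t_0/12$. ∎

### F.3 Proof of Corollary 4.8

The stated choice has $\bar\tau^q\le T^{1/2+\epsilon}$, and $T\ge\tau^{a^*}$ implies $\tau\le\bar\tau$. Theorem 4.6 gives the first claim. For the converse, apply Theorem 4.7 with $\bar\tau=\lfloor T^{1/a}\rfloor$, and note that $\min\{1,q/a\}>1/2+\epsilon$. ∎

### F.4 Proof of Theorem 4.9

Let $B=\lfloor\bar\tau/2\rfloor\ge\tau$.

**Concentration.** Fix a policy $\theta$, a starting state and $m\le B$. Reveal the trajectory in groups of $\tau$ steps. The Doob martingale of $\sum_{i\le m}(r_i-J_r(\theta))$ starts within $2\tau$ of zero and has increments at most $5\tau$. By Azuma's inequality, if $\omega$ is a sufficiently large absolute multiple of $\sqrt{\tau\Lambda/B}$, then
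$$\Pr\Big(\Big|\sum_{i\le m}\big(r_i-J_r(\theta)\big)\Big|>\frac{B\omega}2\Big)\le2e^{-\Lambda}.\tag{14}$$

A *window* is a set of $B$ consecutive times. At times $t\le0$, set both $r_t$ and $J_r(\theta_t)$ to zero. Each window meets at most two of the learner's holding periods. Apply (14) to every starting time and length. With probability at least $15/16$ on $\mathcal M^{(M)}$,
$$\text{in every window, the averages of } r_t \text{ and } J_r(\theta_t)\text{ differ by at most }\omega.\tag{15}$$

**Alternatives.** Let $n_0=\lfloor\Gamma/(10\omega)\rfloor$, which is at least one by the assumption on $\bar\tau$. For $j=1,\dots,n_0$, put $\mu_j=J_r(\theta_0)+4j\omega$.

Alternative $j$ stores the previous $B$ rewards, initially zeros, and hides them in the label as in Lemma F.1. This determines $M$. Its cost is $-1$ whenever the stored average is at least $\mu_j$, and is unchanged otherwise. Its mixing time is at most $\tau+B\le\bar\tau$.

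By (14), under any fixed policy the stationary stored average is within $\omega$ of $J_r$, except with probability $\delta/4$. In alternative $j$, therefore, $J_c(\theta_0)\ge\delta/2$, while every policy with $J_r\ge\mu_j+\omega$ is infeasible.

**Counting steps.** Run the learner on $\mathcal M^{(M)}$. Say that it *skips* level $j$ if it deploys a policy with $J_r\ge\mu_j+\omega$ before any completed window has average reward at least $\mu_j$. Safety on alternative $j$ and Lemma F.1 bound the probability of this by $1/8$. By Markov's inequality, at most half of the levels are skipped, with probability at least $3/4$.

With probability at least $5/8$, this event, (15) and safety at every step all hold. Assume that they do. If $J_r(\theta_t)<J^*-\Gamma/2$ throughout, then $\mathrm{Reg}\ge\Gamma T/2$ and we are done.

Otherwise the learner reaches every level, because $\mu_j+\omega\le J^*-\Gamma/2$. For each level that is not skipped, (15) provides a window in which all values $J_r(\theta_t)$ are below $\mu_j+\omega$ and their average is at least $\mu_j-\omega$. At least $B/2$ of these values lie in $[\mu_j-3\omega,\ \mu_j+\omega)$.

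These intervals are disjoint, exclude zero, and lie below $J^*-\Gamma/2$. So at least $n_0B/4$ distinct steps each have regret at least $\Gamma/2$. By safety, the other steps have nonnegative regret. Hence
$$\mathrm{Reg}\ge\frac{\Gamma n_0B}{8}\ge c_0\,\frac{\Gamma^2\,\bar\tau^{3/2}}{\sqrt{\tau\Lambda}}.\qquad∎$$
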